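\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=30mm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{A short proof for the stationary distribution of\\ node2vec random walks on household models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schroeder and Stegehuis showed that for the node2vec random walk on a household model, the stationary probability of a node is proportional to the expected duration of a visit to its community. We give a short, self-contained proof of this theorem. We write down the stationary distribution on the directed edges, check it in one line, and obtain the expected duration from a telescoping sum. No auxiliary walk, time change or law of large numbers is needed. The proof also expresses the expected duration, for every community, in terms of its degree and its number of triangles per node. This covers ring communities of size at least seven, for which the original paper found no closed form.
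\end{abstract}

\noindent\textbf{Keywords:} node2vec, second-order random walks, stationary distribution, household models, Kac's formula

\section{Introduction}
Many network algorithms explore a graph with a random walk that remembers its last step. A prominent example is the node2vec random walk~\cite{GL}, which gives different weights to returning to the previous node, to moving along a triangle, and to all other moves. When the last two weights differ, the triangles of the graph affect where the walk spends its time, and the stationary distribution need not be proportional to the degrees.

Schroeder and Stegehuis~\cite{SS} determined this distribution, for all positive weights, on household models. These graphs consist of symmetric communities in which every node has one edge to the outside. Their theorem states that the stationary probability of a node is proportional to the expected time that the walk stays in its community after entering it. The proof goes through a second walk, which records the sequence of visited communities, and compares the time scales of the two walks.

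In this paper, we prove the same theorem directly. The main observation is that in a household model, the three nodes of any triangle have the same degree. This is enough to write down the stationary distribution on the directed edges. It gives equal mass to all edges between communities, and the theorem then follows because the stationary mass of a community is the rate at which it is entered times the expected length of a stay. As a by-product, we obtain these expected lengths in closed form.

\subsection{Notation}
The graph $G=(V,E)$ on which the walk moves is finite, simple, undirected and connected, and has at least one edge. We write $u\sim v$ for adjacent nodes, and $\bar E=\{(u,v):u\sim v\}$ for the set of directed edges. The degree of $v$ in $G$ is $d_v$. The number of triangles that contain the edge $\{u,v\}$ is $t(u,v)$, and the number of triangles that contain the node $v$ is $\Delta_v$, so that $\sum_{u\sim v}t(u,v)=2\Delta_v$. For a subgraph $H$, we write $v\in H$ if $v$ is a node of $H$, and $|H|$ for its number of nodes.

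\subsection{Organization of the paper}
Section~\ref{sec:walk} defines the walk. Section~\ref{sec:main} defines household models, states the theorem and discusses earlier work. Section~\ref{sec:examples} gives some applications. The proof is in Section~\ref{sec:proof} and does not depend on Section~\ref{sec:examples}.

\section{node2vec random walks}\label{sec:walk}

\begin{definition}[node2vec random walk]
Fix $\alpha,\beta,\gamma>0$. For $u,w\in V$ and $(u,v)\in\bar E$, let
\[
\lambda(u,w)\coloneqq
\begin{cases}
\alpha & \text{if } u=w,\\
\beta & \text{if } u\sim w,\\
\gamma & \text{otherwise,}
\end{cases}
\qquad\qquad
Z(u,v)\coloneqq\sum_{w\sim v}\lambda(u,w).
\]
The node2vec random walk $(X_i)_{i\ge0}$ starts from a directed edge $(X_0,X_1)$. Given its past, with $(X_{i-1},X_i)=(u,v)$, it moves to the neighbor $w$ of $v$ with probability $\lambda(u,w)/Z(u,v)$.
\end{definition}

The neighbors of $v$ are $u$ itself, $t(u,v)$ neighbors of $u$, and $d_v-1-t(u,v)$ other nodes. Hence
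\begin{equation}\label{eq:Z}
Z(u,v)=\alpha+(d_v-1)\gamma+(\beta-\gamma)\,t(u,v).
\end{equation}

The pairs $(X_{i-1},X_i)$ form a Markov chain on $\bar E$. It is irreducible, because $G$ is connected and every move from $(u,v)$ to $(v,w)$ has positive probability. The only result that we use without proof is that a finite irreducible Markov chain has exactly one stationary distribution and almost surely visits every state~\cite[Chapter~1]{LP}. We denote this distribution by $\bar\pi$. As in~\cite{MM,SS}, the stationary distribution of the node2vec random walk is its projection to the nodes,
\begin{equation}\label{eq:proj}
\pi(v)\coloneqq\sum_{u\sim v}\bar\pi(u,v).
\end{equation}

\section{Main results on household graphs}\label{sec:main}
Household models come from the study of epidemics on networks, see for example~\cite{BS}. We use the version of~\cite{SS}.

\begin{definition}[Automorphic community]
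An automorphic community is a finite, simple, connected graph that is vertex-transitive: any node can be mapped to any other node by an automorphism.
\end{definition}

\begin{definition}[Household model]
Let $G'$ be a finite, simple, connected graph with at least one edge, called the universe graph. For each node of $G'$, take an automorphic community whose size is the degree of that node. For each edge of $G'$, join the two corresponding communities by an edge, called an \emph{arm}, in such a way that every node lies on exactly one arm. The graph $G$ formed by the communities and the arms is a household model.
\end{definition}

In~\cite{SS} it is also assumed that $G'$ is aperiodic and that $G$ contains a triangle. We do not need these assumptions.

Let $v^*$ be the unique neighbor of $v$ outside its community. We use two properties of the model.
\begin{itemize}
\item[(H1)] \emph{No arm lies in a triangle.} Indeed, a common neighbor of $v$ and $v^*$ would belong both to the community of $v$ and to that of $v^*$.
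\item[(H2)] \emph{The numbers $d_v$ and $\Delta_v$ are constant on each community.} Indeed, $v$ has $d_v-1$ neighbors in its community, all triangles at $v$ lie in that community by (H1), and the community is vertex-transitive.
\end{itemize}

Let $\cH_G$ be the set of isomorphism types of the communities of $G$, and let $n_H^G$ be the number of communities of type $H$. We use the same letter for a community and its type. Given that the walk has just entered a community $H$, say $(X_0,X_1)=(v^*,v)$ with $v\in H$, the duration of its visit is
\[
\tau^{(H)}\coloneqq\min\{k\ge1: X_{k+1}\notin H\}.
\]
This counts the jump into $H$ and the subsequent jumps inside $H$, as in~\cite{SS}. The law of $\tau^{(H)}$ depends only on the type of $H$. To see this, let $u,w$ be neighbors of a node $x\in H$. The weight $\lambda(u,w)$ is determined by $H$ if $u,w\in H$, it is $\alpha$ if $u=w=x^*$, and by (H1) it is $\gamma$ otherwise. So the rest of $G$ plays no role, and by vertex-transitivity neither does the entry node $v$.

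\begin{theorem}\label{thm:main}
Let $\alpha,\beta,\gamma>0$ and let $G$ be a household model. Every node $v$ whose community has type $\tilde H\in\cH_G$ satisfies
\begin{equation}\label{eq:main}
\pi(v)=\frac{\E[\tau^{(\tilde H)}]}{\sum_{H\in\cH_G}|H|\,n_H^G\,\E[\tau^{(H)}]}.
\end{equation}
Moreover, if each node of a community $H$ has $r$ neighbors in $H$ and lies in $\Delta$ triangles, then
\begin{equation}\label{eq:tau}
\E[\tau^{(H)}]=r+1+\frac{2(\beta-\gamma)\Delta}{\alpha+r\gamma}.
\end{equation}
\end{theorem}

Equation~\eqref{eq:main} is the main theorem of Schroeder and Stegehuis~\cite[Theorem~3.3]{SS}. The general formula~\eqref{eq:tau} appears to be new, and requires no additional work.

\paragraph{Relation to previous work.}
To our knowledge, the only earlier proof of~\eqref{eq:main} is the one in~\cite{SS}. It projects the walk to $G'$ and deletes the times at which the projection stands still. The transitions of the resulting walk are sorted by orbits of rooted automorphisms, in order to show that its transition matrix is bistochastic. The fraction of time spent at a node is then written as a product of four ratios, whose limits are found from the ergodic theorem, the symmetry of the communities, and a law of large numbers with a random number of terms. Our proof replaces these steps by two identities, \eqref{eq:invariance} and~\eqref{eq:telescope} below, for the original walk.

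The closest predecessor of the first identity is due to Avena, Bet, Schroeder and Stegehuis~\cite[Theorem~3.6]{ABSS}. They showed that on a regular graph, the stationary probability of three consecutive positions $(u,v,w)$ is proportional to $\lambda(u,w)$, so that $\bar\pi(u,v)$ is proportional to $Z(u,v)$. A household model is regular only if all its communities have the same degree. What we add is that dividing $Z(u,v)$ by $\alpha+(d_v-1)\gamma$ makes the measures of communities of different degrees agree on the arms. Our check of invariance is a summed form of the directed detailed balance condition of~\cite{ABSS}; a similar reversal symmetry was used for non-backtracking walks by Hermon~\cite{He}. For $\beta=\gamma$, our measure is uniform on $\bar E$, as found by Meng and Masuda~\cite{MM}.

The second identity is the classical telescoping argument behind Kac's recurrence formula~\cite{Kac}, which we give in full. A version of Kac's formula for second-order walks was proved by Fasino, Tonetto and Tudisco~\cite{FTT}.

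\section{Examples and Applications}\label{sec:examples}
By~\eqref{eq:tau}, finding the average time in a community amounts to counting triangles.

\subsection{Average time in cliques}
The clique $C_k$ on $k$ nodes has $r=k-1$ and $2\Delta=(k-1)(k-2)$. Therefore
\[
\E[\tau^{(C_k)}]=k+\frac{(k-1)(k-2)(\beta-\gamma)}{\alpha+(k-1)\gamma}
=\frac{k\alpha+(k-1)(k-2)\beta+2(k-1)\gamma}{\alpha+(k-1)\gamma}.
\]
This recovers~\cite[Theorem~4.1]{SS}, which was derived there from the full distribution of $\tau^{(C_k)}$.

\subsection{Average time in ring communities}
For $k\ge6$, the ring community $R_k$ has node set $\mathbb Z/k\mathbb Z$, and $i$ is adjacent to $i\pm1$ and $i\pm2$. Thus $r=4$. The node $0$ forms a triangle with each of the pairs $\{-2,-1\}$, $\{-1,1\}$ and $\{1,2\}$. For $k\ge7$ there are no others, while for $k=6$ there is also the pair $\{-2,2\}$. Hence
\[
\E[\tau^{(R_6)}]=\frac{5\alpha+8\beta+12\gamma}{\alpha+4\gamma},
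\qquad
\E[\tau^{(R_k)}]=\frac{5\alpha+6\beta+14\gamma}{\alpha+4\gamma}\quad(k\ge7).
\]
The first value agrees with~\cite[Section~4.2]{SS}, where the second was left unevaluated.

\subsection{Cliques with an asymmetric number of arms}
In~\cite[Theorem~4.2]{SS}, the stationary distribution on a triangle with arbitrary numbers of pendant edges is found by solving nine linear equations, and a similar result is predicted for larger cliques. These graphs need not be household models, but Lemma~\ref{lem:inv} below applies to them and confirms the prediction.

\begin{theorem}
Let $G$ consist of a clique on $k\ge3$ nodes, with $m_v\ge0$ leaves attached to each clique node $v$. Then all directed edges of the clique have the same stationary probability $q$, and for each leaf $\ell$ attached to $v$,
\[
\bar\pi(\ell,v)=\bar\pi(v,\ell)=q\,\frac{\alpha+(k-2+m_v)\gamma}{\alpha+(k-2)\beta+m_v\gamma}.
\]
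\end{theorem}

\begin{proof}
For a clique node $v$, put $c_v=\alpha+(k-2)\beta+m_v\gamma$. Then $Z(u,v)/c_v=1$ on every directed edge of the clique. For a leaf $\ell$ attached to $v$, we have $Z(\ell,v)=\alpha+(k-2+m_v)\gamma$, and we choose $c_\ell>0$ so that $Z(v,\ell)/c_\ell=Z(\ell,v)/c_v$. Now apply Lemma~\ref{lem:inv}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
We look for a stationary measure that cancels the denominator $Z(u,v)$ of the transition probabilities.

\begin{lemma}\label{lem:inv}
Let $(c_v)_{v\in V}$ be positive numbers and put $\mu(u,v)\coloneqq Z(u,v)/c_v$. If $\mu(u,v)=\mu(v,u)$ for all $(u,v)\in\bar E$, then $\bar\pi=\mu/M$, where $M\coloneqq\sum_{e\in\bar E}\mu(e)$.
\end{lemma}

\begin{proof}
Since $\lambda$ is symmetric, every $(v,w)\in\bar E$ satisfies
\begin{equation}\label{eq:invariance}
\sum_{u\sim v}\mu(u,v)\,\frac{\lambda(u,w)}{Z(u,v)}
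=\frac1{c_v}\sum_{u\sim v}\lambda(w,u)
=\mu(w,v)=\mu(v,w).
\end{equation}
Thus the positive measure $\mu$ is invariant, and $\bar\pi=\mu/M$ by uniqueness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the stationary distribution.} Take $c_v=\alpha+(d_v-1)\gamma$. By~\eqref{eq:Z},
\[
\mu(u,v)=1+\frac{(\beta-\gamma)\,t(u,v)}{\alpha+(d_v-1)\gamma}.
\]
This is symmetric in $u$ and $v$: on an arm it equals $1$ by (H1), and inside a community $d_u=d_v$ by (H2). By Lemma~\ref{lem:inv}, every directed arm has stationary probability $1/M$, and~\eqref{eq:proj} gives
\begin{equation}\label{eq:explicit}
M\pi(v)=d_v+\frac{2(\beta-\gamma)\Delta_v}{\alpha+(d_v-1)\gamma}.
\end{equation}
In particular, $\pi$ is constant on each community, by (H2).

\medskip
\emph{Step 2: the duration of a visit.} Let $(X_0,X_1)$ have law $\bar\pi$, so that the sequence $(X_i)_{i\ge0}$ is stationary. Fix a community $H$, and for $k\ge1$ put $p_k\coloneqq\PP(X_1,\dots,X_k\in H)$. By stationarity, $p_{k+1}=\PP(X_0,\dots,X_k\in H)$. Exactly $|H|$ directed arms lead into $H$, each of probability $1/M$, so
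\begin{equation}\label{eq:telescope}
p_k-p_{k+1}=\PP(X_0\notin H,\ X_1,\dots,X_k\in H)=\frac{|H|}{M}\,\PP(\tau^{(H)}\ge k).
\end{equation}
By irreducibility the walk almost surely leaves $H$, so $p_k\to0$. Summing~\eqref{eq:telescope} over $k\ge1$ therefore gives $p_1=|H|\,\E[\tau^{(H)}]/M$. By Step~1, we also have $p_1=|H|\,\pi(v)$ for every $v\in H$. Hence
\[
M\pi(v)=\E[\tau^{(H)}]\qquad\text{for all } v\in H.
\]
Summing over all nodes of $G$ shows that $M=\sum_{H\in\cH_G}|H|\,n_H^G\,\E[\tau^{(H)}]$, which proves~\eqref{eq:main}. Comparing with~\eqref{eq:explicit}, where $d_v=r+1$ and $\Delta_v=\Delta$, proves~\eqref{eq:tau}.
\end{proof}

\section{Conclusion and discussion}
We have derived the theorem of Schroeder and Stegehuis from an explicit invariant measure and a telescoping sum. The proof shows that the expected duration of a visit depends on a community only through its degree and its number of triangles per node. Compared with the simple random walk, triangles lengthen the visit on average when $\beta>\gamma$ and shorten it when $\beta<\gamma$. Increasing $\alpha$ weakens both effects.

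The derivation of~\eqref{eq:explicit} only uses that $d_u=d_v$ whenever $t(u,v)>0$. That formula therefore holds on every finite connected graph in which each triangle has three nodes of equal degree. This class contains all regular graphs, all triangle-free graphs, and all household graphs whose communities are regular but not necessarily vertex-transitive. On an arbitrary graph, numbers $c_v$ as in Lemma~\ref{lem:inv} need not exist, and the argument given here does not determine the stationary distribution.

\begin{thebibliography}{9}

\bibitem{ABSS}
L.~Avena, G.~Bet, L.~Schroeder and C.~Stegehuis.
node2vec or triangle-biased random walks: stationarity, regularity \& recurrence.
arXiv:2604.13681 (2026).

\bibitem{BS}
F.~Ball and D.~Sirl.
An SIR epidemic model on a population with random network and household structure, and several types of individuals.
\emph{Advances in Applied Probability} 44 (2012), 63--86.

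\bibitem{FTT}
D.~Fasino, A.~Tonetto and F.~Tudisco.
Hitting times for second-order random walks.
\emph{European Journal of Applied Mathematics} 34 (2023). arXiv:2105.14438.

\bibitem{GL}
A.~Grover and J.~Leskovec.
node2vec: Scalable feature learning for networks.
In: \emph{Proceedings of the 22nd ACM SIGKDD International Conference on Knowledge Discovery and Data Mining} (2016), 855--864.

\bibitem{He}
J.~Hermon.
Reversibility of the non-backtracking random walk.
\emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 55 (2019). arXiv:1707.01601.

\bibitem{Kac}
M.~Kac.
On the notion of recurrence in discrete stochastic processes.
\emph{Bulletin of the American Mathematical Society} 53 (1947), 1002--1010.

\bibitem{LP}
D.~A.~Levin and Y.~Peres.
\emph{Markov Chains and Mixing Times}. Second edition.
American Mathematical Society, 2017.

\bibitem{MM}
L.~Meng and N.~Masuda.
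Analysis of node2vec random walks on networks.
\emph{Proceedings of the Royal Society A} 476 (2020). arXiv:2006.04904.

\bibitem{SS}
L.~Schroeder and C.~Stegehuis.
Stationary distribution of node2vec random walks on household models.
arXiv:2502.19039 (2025).

\end{thebibliography}

\end{document}
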